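# Low-diameter clusters in disk and ball graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $s$-club is a vertex set that induces a subgraph of diameter at most $s$. We study how well a minimum partition into (or cover by) $s$-clubs can be approximated in geometric intersection graphs whose representation is given. For disk graphs, and more generally for intersection graphs of non-piercing regions in the plane, we obtain an absolute constant factor for all $s$. This improves a factor of $O(s)$ known for unit disks. In every fixed dimension $d\ge3$, we obtain the factor $\tilde O(s^{d/2})$ for unit balls, and $\tilde O(s^{d-1})$ for arbitrary balls when $s$ is odd. When $s$ is part of the input, neither exponent can be lowered unless P = NP. For arbitrary balls and each fixed even $s$, approximation within $n^{1/2-\varepsilon}$ is NP-hard already in $\mathbb R^3$. Thus even diameters are the hard ones in ball graphs, which reverses the situation in general graphs. All of our guarantees hold against the independence number of the $s$-power graph, and they carry over to the MIP-based heuristics of Zhang et al.

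**Key words:** approximation algorithm, $s$-club, disk graph, ball graph, packing and covering, distance domination

## 1. Introduction

A wireless network is often organized into clusters whose members can reach one another in a few hops without leaving the cluster. In graph terms, each cluster is an $s$-club. We write $\mathrm{cl}_s(G)$ for the fewest $s$-clubs that partition the $n$ vertices of $G$, and $\overline{\mathrm{cl}}_s(G)$ for the fewest that cover them.

Zhang et al. settled the approximation exponents of both problems in general graphs. The best factor is about $n^{1/2}$ for even $s$ and about $n$ for odd $s$. Their experiments are far more encouraging than these bounds. Their heuristics grow clusters around vertices when $s$ is even and around cliques when $s$ is odd, and they often match a simple lower bound. If $G^s$ joins the vertices that are at most $s$ hops apart, and $\alpha$ denotes the independence number, then

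$$\alpha(G^s)\le\overline{\mathrm{cl}}_s(G)\le \mathrm{cl}_s(G).\tag{1}$$

We ask how tight (1) is, and whether parity still matters, when the graph comes from geometry. Table 1 gives the answers.

**Table 1.** Approximation factors for partitioning and covering. The dimension $d\ge3$ is fixed, and geometric graphs come with their representation. In entries marked †, $s$ is part of the input. The other hardness results hold for each fixed $s$ of the stated parity.

| Graphs | $s$ | Achievable | NP-hard |
|---|---|---|---|
| all (Zhang et al.) | even | $\tilde O(n^{1/2})$ | $n^{1/2-\varepsilon}$ |
| all (Zhang et al.) | odd | $n$ | $n^{1-\varepsilon}$ |
| disks in $\mathbb R^2$ | any | $O(1)$, Theorem 1 | |
| unit balls in $\mathbb R^d$ | any | $O(s^{d/2}\sqrt{\log 2s})$, Theorem 2 | $s^{d/2-\varepsilon}$ †, Theorem 5 |
| balls in $\mathbb R^d$ | odd | $O(s^{d-1}\log 2s)$, Theorem 3 | $s^{d-1-\varepsilon}$ †, Theorem 5 |
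| balls in $\mathbb R^d$ | even | $\tilde O(n^{1/2})$, Zhang et al. | $n^{1/2-\varepsilon}$, Theorem 4 |

In the plane, the three quantities in (1) differ by at most a constant factor, whatever $s$ and the radii may be. In higher dimensions a polynomial dependence on $s$ is unavoidable, and for unit balls the exponent is the same for both parities. Parity matters again once the radii vary. For instance, on ball graphs in $\mathbb R^3$ the 3-club problems have constant-factor approximations, while the 2-club and 4-club problems have the same approximation exponent as on general graphs.

**Outline.** Section 2 fixes notation and reviews earlier work. Section 3 gives the algorithms, and Section 4 proves hardness. Section 5 lists open questions.

## 2. Background and Literature Review

Graphs are finite and simple, and $\operatorname{dist}$ is the hop distance. The set of vertices within $r$ hops of $v$ is $N^r[v]$. A *ball graph* is the intersection graph of closed Euclidean balls in $\mathbb R^d$. It is a *unit ball graph* if the radii are equal, and a *disk graph* if $d=2$. Hidden constants may depend on $d$, and $\tilde O$ also hides polylogarithmic factors. Our algorithms use the real-RAM model, and our reductions output rational data of polynomial length.

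A *region* is a connected compact subset of the plane bounded by finitely many disjoint piecewise smooth closed curves. We assume general position, so two boundaries meet in finitely many points and cross at each of them. A family of regions is *non-piercing* if $D\setminus D'$ is connected or empty for all members $D,D'$. We call its intersection graph a *non-piercing graph*, and its representation is the arrangement of the regions. Pseudo-disk graphs are non-piercing. So are disk graphs, after a slight enlargement of the radii, and hence planar graphs, by the circle packing theorem.

### 2.1. Lower and upper bounds

For $s=2r$, the MIP-based heuristic of Zhang et al. finds the fewest vertices that have every vertex within $r$ hops. For $s=2r+1$, it finds the fewest cliques with this property. We use their post-processing step throughout.

**Lemma 1 (Zhang et al.).** *Suppose every vertex is within $r$ hops of one of $m$ given cliques. Then a partition into at most $m$ $(2r+1)$-clubs can be found in polynomial time. If the cliques are single vertices, the parts are $2r$-clubs.*

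To obtain the partition, make the cliques disjoint, grow a breadth-first forest from their union, and group the trees by the clique of their root.

Chepoi et al. (2007) proved that a planar graph of diameter $2r$ is covered by a bounded number of sets $N^r[v]$. Bousquet et al. (2021) proved their conjecture that $O(\alpha(G^{2r}))$ such sets cover any planar graph, and extended it to graphs excluding a fixed minor. Disk graphs exclude no minor. For unit disk graphs and $r=1$, Bonamy et al. (2025) obtained the ratio 32; see also Cames van Batenburg (2026). The even case of Theorem 1 extends the planar statement to all non-piercing graphs and all $r$.

### 2.2. Approximation algorithms and hardness

The results of Zhang et al. build on Deogun et al. (1997) and Dondi et al. (2019). Like theirs, our reductions start from the theorem of Zuckerman (2006): for every $\varepsilon>0$, it is NP-hard to approximate $\mathrm{cl}_1(F)$ within $K^{1-\varepsilon}$ on $K$-vertex graphs $F$.

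Fernandess and Malkhi (2002) gave an $O(s)$-approximation for partitioning unit disk graphs. We know of no earlier constant factor independent of $s$, even for unit disks. Abu-Affash et al. (2021) gave one for the different problem of finding a largest $s$-club in a unit disk graph.

Chang et al. (2024) used crossing parity to show that hop neighborhoods in pseudo-disk graphs have VC-dimension at most four. Bounded VC-dimension alone leaves a logarithmic loss in rounding. Lemma 3 below is a stronger planarity statement that removes this loss. For $r=1$, it goes back to Keszegh (2020) and Raman and Ray (2020). We combine it with the following rounding theorem, which refines the method of Varadarajan (2010).

**Rounding theorem (Chan et al. 2012).** *Consider set systems in which, for every nonempty subset $X$ of the ground set and every $k\ge1$, the sets have $O(|X|k^c)$ distinct intersections with $X$ of size at most $k$, where $c$ is constant. A hitting set whose size is within a constant factor of the fractional optimum can then be found in polynomial time.*

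Their algorithm is randomized, and they also derandomize it.

## 3. Approximation Algorithms

### 3.1. Disk graphs

Two paths in a disk graph can cross without sharing a vertex, so the usual arguments for planar graphs do not apply. The next lemma gives a condition under which such crossings do no harm.

**Lemma 2.** *Let $G$ be a non-piercing graph and let $H$ be a graph with $V(H)\subseteq V(G)$. For each edge $e$ of $H$, let $W_e$ be a walk in $G$ between the ends of $e$. Suppose that, whenever $e$ and $f$ share no end, no region of $W_e$ meets two consecutive regions of $W_f$. Then $H$ is planar.*

*Proof of Lemma 2.* We take all curves in general position, and write $\beta\cdot\gamma$ for the number of crossings of $\beta$ and $\gamma$ modulo 2. We use a known observation (see Buzaglo et al. 2013):

$(*)$ If a curve $\beta\subseteq D$ has both ends outside $D'$, and a curve $\gamma\subseteq D'$ has both ends outside $D$, then $\beta\cdot\gamma=0$.

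Indeed, close up $\beta$ inside $D\setminus D'$ and $\gamma$ inside $D'\setminus D$. This creates no crossing between them, and two closed plane curves cross an even number of times.

Choose a base point $c_D$ inside each region $D$. For an edge $e$, choose a *junction* in the intersection of each two consecutive regions of $W_e$. Draw $e$ from the base point of one end, through the junctions, to the base point of the other end, with one piece inside each region of the walk. The first and last pieces are its *end pieces*. They are distinct because the ends of $e$ are distinct.

For each ordered pair of regions with $D\not\subseteq D'$, fix a curve $\sigma_{DD'}\subseteq D$ from $c_D$ to a point outside $D'$. For other pairs, let $\sigma_{DD'}$ be empty.

Let $e$ and $f$ share no end. By hypothesis, the junctions of each lie outside all regions of the other. Take a piece $\beta\subseteq D$ of $e$ and a piece $\gamma\subseteq D'$ of $f$. Each of $D,D'$ contains a junction of its own walk, so neither contains the other. Put $\beta^*=\sigma_{DD'}$ if $\beta$ is an end piece, and let $\beta^*$ be empty otherwise. Define $\gamma^*$ symmetrically. Applying $(*)$ to the concatenations $\beta+\beta^*$ and $\gamma+\gamma^*$ gives

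$$\beta\cdot\gamma=\beta^*\cdot\gamma+\beta\cdot\gamma^*+\beta^*\cdot\gamma^*.\tag{2}$$

Order $V(H)$ arbitrarily. For a vertex $x$ and an edge $f$ not incident with it, define modulo 2

$$g(x,f)=\sum_{\gamma}\sigma_{xD(\gamma)}\cdot\gamma+\sum_{y\in f,\ y>x}\sigma_{xy}\cdot\sigma_{yx},$$

where $\gamma$ runs over the pieces of $f$ and $D(\gamma)$ is the region of $\gamma$. Summing (2) over all pairs of pieces yields

$$e\cdot f=\sum_{x\in e}g(x,f)+\sum_{y\in f}g(y,e).$$

Whenever $g(x,f)=1$, pull a thin loop of $f$ around $c_x$. This changes the crossing parity of $f$ with exactly the edges incident with $x$. Afterwards, any two edges with no common end cross an even number of times. By the Hanani–Tutte theorem (Tutte 1970), a graph with such a drawing is planar. □

**Lemma 3.** *Let $G$ be a non-piercing graph, let $X\subseteq V(G)$, and let $r\ge1$. Join distinct $x,y\in X$ if $N^r[w]\cap X=\{x,y\}$ for some vertex $w$. The resulting graph $H_r(X)$ is planar.*

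*Proof of Lemma 3.* For an edge $e=xy$ with witness $w$, let $W_e$ be a shortest $x,w$-path followed by a shortest $w,y$-path. Let $f$ be an edge with witness $w'$ that shares no end with $e$. Suppose a region $D$ of $W_e$ meets two consecutive regions of $W_f$.

Say that $D$ is at position $i$ on the path from $x\in e$ to $w$, and that the two regions are at positions $j$ and $j+1$ on the path from $x'\in f$ to $w'$. Then

$$r<\operatorname{dist}(x,w')\le i+1+(r-j-1),\qquad r<\operatorname{dist}(x',w)\le j+1+(r-i).$$

The first chain gives $i>j$ and the second gives $j\ge i$, a contradiction. Hence Lemma 2 applies. □

**Theorem 1.** *There is an absolute constant $C$ such that every non-piercing graph $G$ satisfies $\mathrm{cl}_s(G)\le C\,\alpha(G^s)$ for every $s\ge1$. A partition meeting this bound can be found in polynomial time from the representation. For even $s$, the graph alone suffices.*

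By (1), this is a $C$-approximation for both partitioning and covering. The two sampling steps below follow Clarkson and Shor (1989), in the manner of Chan and Har-Peled (2012) and Bousquet et al. (2021).

*Proof of Theorem 1.* Let $V=V(G)$ and $r=\lceil s/2\rceil$. For even $s$, put $P=V$. For odd $s$, add a tiny disk inside each covered face of the arrangement, and let $P$ be the set of new disks. The enlarged family is non-piercing. The neighbors of a new disk form a clique of $G$, so distances within $V$ are unchanged.

For $v\in V$, let $E_v=N^r[v]\cap P$. These sets are nonempty, and $\operatorname{dist}(u,v)\le s$ implies $E_u\cap E_v\ne\emptyset$. By Lemma 1, a hitting set for them gives a partition into at most as many $s$-clubs. Let $\tau^*$ be the fractional hitting number. We show that $\tau^*\le25\,\alpha(G^s)$ and that the rounding theorem applies.

*The fractional optimum.* By duality, there are weights $y_v\ge0$ of total $\tau^*$ with $\sum_{v:\,p\in E_v}y_v\le1$ for every $p\in P$. In particular, $y_v\le1$. Let $S$ be the sum of $y_uy_v$ over the unordered pairs $u\ne v$ with $E_u\cap E_v\neq\emptyset$.

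Put each $v\in V$ into a set $X$ independently with probability $y_v/2$. For a pair counted in $S$, fix $p\in E_u\cap E_v$. With probability at least $y_uy_v/8$, we have $N^r[p]\cap X=\{u,v\}$. Since $H_r(X)$ has at most $3|X|$ edges, taking expectations gives $S/8\le3\tau^*/2$.

The intersection graph of the sets $E_v$ has independence number at most $\alpha(G^s)$. The inequality of Motzkin and Straus (1965) therefore gives

$$\frac{(\tau^*)^2}{\alpha(G^s)}\le\sum_v y_v^2+2S\le25\,\tau^*.$$

*Rounding.* Fix a nonempty $X\subseteq P$ and $k\ge2$. Call the sets $E_v\cap X$ of size at most $k$ *small traces*. Let $J$ be the graph on $X$ joining two elements if they lie in a common small trace.

Given $X'\subseteq X$, sample $Y\subseteq X'$ at rate $1/k$. Each edge of $J[X']$ is an edge of $H_r(Y)$ with probability at least $k^{-2}(1-1/k)^{k-2}\ge1/(3k^2)$. Thus $J[X']$ has at most $9k|X'|$ edges. We can therefore order $X$ so that each element has at most $18k$ later neighbors in $J$.

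A nonempty small trace is contained in the set formed by its first element and that element's later neighbors. The sets $E_v$ shatter no five elements, because $K_5$ is not planar. By the Sauer–Shelah lemma, each element is the first element of $O(k^4)$ small traces. There are thus $O(|X|k^4)$ small traces, as the rounding theorem requires. □

### 3.2. Unit ball graphs

In higher dimensions we use volume in place of planarity. The idea is to apply the low-degree/high-degree argument behind the $\tilde O(n^{1/2})$ bound to the cells of a grid.

**Theorem 2.** *Fix $d$. Given $s\ge1$ and a unit ball graph $G$ with its representation in $\mathbb R^d$, a partition into $O(s^{d/2}\sqrt{\log 2s})\,\alpha(G^s)$ $s$-clubs can be found in polynomial time.*

*Proof of Theorem 2.* Scale so that two vertices are adjacent exactly when their centers are at distance at most 1. Partition space into cubes of side $1/d$, and call a cube that contains a center a *cell*. The vertices of a cell form a clique.

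Write $\alpha=\alpha(G^s)$. Every center is within Euclidean distance $s$ of a fixed maximal independent set of $G^s$, so there are $O(s^d\alpha)$ cells. For $s\le2$, return the cells.

Otherwise let $q=\lfloor(s-1)/2\rfloor\ge1$. Let $E_v$ be the set of cells containing a vertex within $q-1$ hops of some vertex in the cell of $v$. Every cell of $E_v$ is within $q$ hops of $v$. By Lemma 1, it suffices to hit all the sets $E_v$.

If $\operatorname{dist}(u,v)\le s\le2q+2$, then $N^{q-1}[u]$ and $N^{q-1}[v]$ are at most four hops apart. Hence some cell of $E_v$ is within Euclidean distance 4 of a cell of $E_u$.

Put $t=s^{d/2}\sqrt{\log s}$. Among the vertices with $|E_v|\le t$, take a maximal independent set $I$ of $G^s$. For each $u\in I$, select all cells within distance 4 of a cell of $E_u$. These $O(t\alpha)$ cells hit every $E_v$ of size at most $t$.

Weight $1/t$ on every cell is a fractional hitting set for the larger sets. Since $E_v$ depends only on the cell of $v$, each cell belongs to $O(s^d)$ distinct sets. The greedy algorithm thus loses a factor of $O(\log s)$ against the fractional value (Lovász 1975). It selects $O(s^d\alpha\log s/t)=O(t\alpha)$ further cells. □

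### 3.3. Ball graphs and odd $s$

The balls through a common point form a clique. For odd $s$, we may therefore center a cluster at any point of space. We choose these points by the smallest-first rule used for piercing fat objects (Efrat et al. 2000). A plain grid would cost $O(s^d)$ points per round, and we save almost a factor of $s$ by thinning it.

**Theorem 3.** *Fix $d$. Given an odd $s\ge1$ and a ball graph $G$ with its representation in $\mathbb R^d$, a partition into $O(s^{d-1}\log 2s)\,\alpha(G^s)$ $s$-clubs can be found in polynomial time.*

*Proof of Theorem 3.* Write $s=2r+1$. Let $c_v$ be the center of $v$, let $U_v$ be the union of the balls in $N^r[v]$, and let $\Delta_v=\max_{x\in U_v}\|x-c_v\|$. Then $U_u$ meets $U_v$ exactly when $\operatorname{dist}(u,v)\le s$. By Lemma 1, it suffices to find a small set of points meeting every $U_v$.

Call $v$ *active* if no selected point lies in $U_v$. Each round picks an active $u$ with minimum $\Delta_u$, and selects $O(s^{d-1}\log2s)$ points that leave no active vertex within $s$ hops of $u$. The picked vertices are independent in $G^s$, so there are at most $\alpha(G^s)$ rounds.

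*One round.* Scale so that $\Delta_u=1$. Let $\Omega$ be the ball of radius 4 about $c_u$, and put $\lambda=1/(4r+4)$. Let $P$ be the set of points in $\Omega$ of a cubic lattice with spacing $\lambda/(2d)$. Then $|P|=O(s^d)$, and a ball of diameter $\ell\ge\lambda$ inside $\Omega$ contains at least $\ell/\lambda$ points of $P$.

For $p\in P$ and $0\le t\le r$, let $Z(p,t)$ consist of the points of $P$ covered by balls that are within $t$ hops of a ball containing $p$. Select:

1. $O(1)$ points that meet every ball of diameter at least $1/4$ inside $\Omega$;
2. a greedy hitting set for the sets $Z(p,t)$ that have at least $r+1$ points.

There are $O(s^{d+1})$ sets in step 2, and each contains an $\Omega(s^{1-d})$ fraction of $P$. That step therefore selects $O(s^{d-1}\log2s)$ points.

*Correctness.* Let $v$ be active at the start of the round, and let $x\in U_u\cap U_v$. If $\|x-c_v\|\ge1$, put $y=x$. Otherwise, use $\Delta_v\ge1$ to choose $y\in U_v$ with $\|y-c_v\|\ge1$.

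Take a shortest path $v=D_0,\dots,D_k$, with $k\le r$, to a ball containing $y$. Draw a polygonal curve from $c_v$ to $y$ with one segment in each $D_i$. It has length at least 1, and one of its ends is within distance 2 of $c_u$. Keep only the portion of length 1 at that end.

Let $\ell_i$ be the length retained from the segment in $D_i$, and let $j$ be the largest retained index. Shrinking $D_i$ about a point of its retained segment shows that $D_i\cap\Omega$ contains a ball of diameter $\ell_i$. If some $\ell_i\ge1/4$, then step 1 hits $U_v$.

Suppose instead that every $\ell_i<1/4$. The segments shorter than $\lambda$ have total length at most $1/4$. Hence the indices $i<j$ with $\ell_i\ge\lambda$ account for length at least $1/2$, and those of one parity account for at least $1/4$. Balls with indices of equal parity are disjoint, because the path is shortest. So these balls contain at least $1/(4\lambda)=r+1$ points of $P$.

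Let $a<j$ be the first index with $\ell_a\ge\lambda$, and choose $p\in P\cap D_a$. The set $Z(p,j-1-a)$ contains all the points just counted, so step 2 hits it. Every ball containing $p$ is within $a+1$ hops of $v$. Since $(a+1)+(j-1-a)\le r$, we have $Z(p,j-1-a)\subseteq U_v$, and $v$ becomes inactive. □

**Remark 1.** The MIP-based heuristics of Zhang et al. also meet the bounds of Theorems 1–3, and they need no representation. Indeed, our proofs construct feasible solutions to their integer programs. For odd $s$, extend each clique to a maximal one. For even $s$ in Theorem 2, take one vertex from each selected cell.

## 4. Approximation Hardness

### 4.1. Ball graphs and even $s$

We realize the graphs from the reduction of Deogun et al. (1997) with balls in $\mathbb R^3$. The construction adapts the classical fact that, for points on a suitable curve in $\mathbb R^3$, every pair can be cut out by a sphere.

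**Theorem 4.** *Fix $d\ge3$, an even $s\ge2$, and $\varepsilon>0$. It is NP-hard to approximate $\mathrm{cl}_s$ or $\overline{\mathrm{cl}}_s$ within $n^{1/2-\varepsilon}$ on ball graphs in $\mathbb R^d$, even when the representation is given.*

*Proof of Theorem 4.* It suffices to treat $d=3$, since the same centers and radii give the same graph in higher dimensions. Let $s=2r$, let $F$ be a graph on $\{1,\dots,K\}$, and let $\delta>0$ be small. Put $p_t=(t,\delta t^3,\delta^2t^4)$ and

$$\Phi_{ij}(x)=\frac{x_3}{\delta^2}-\frac{2(i+j)x_2}{\delta}+(i^2+4ij+j^2)\|x\|^2-2ij(i+j)x_1+i^2j^2.$$

If $1/\delta$ is a large enough polynomial in $K$, then for all $i,j,t\in\{1,\dots,K\}$ and $\|y\|\le2r$,

$$\left|\Phi_{ij}(p_t+\delta^2y)-(t-i)^2(t-j)^2-y_3\right|<1/4.\tag{3}$$

For each edge $ij$ of $F$, take $B_{ij}=\{x:\Phi_{ij}(x)\le1/2\}$. This is a ball, since the coefficient of $\|x\|^2$ is positive. All these balls contain $(0,0,-1)$.

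For each vertex $t$ and $0\le a<r$, take the ball $A_{t,a}$ with radius $\delta^2$ and center $p_t+\delta^2(0,0,2a+1)$. These balls induce $K$ disjoint paths. By (3), $A_{t,a}$ meets $B_{ij}$ exactly when $a=0$ and $t\in\{i,j\}$. The slack in (3) lets us round the radii of the $B_{ij}$ to rationals. Let $G$ be the resulting graph, which has $n=O(K^2)$ vertices.

Distinct path ends $A_{i,r-1}$ and $A_{j,r-1}$ are within $2r$ hops exactly when $ij\in E(F)$. Thus $\overline{\mathrm{cl}}_s(G)\ge\mathrm{cl}_1(F)$.

Conversely, take a clique partition of $F$. Group the paths accordingly, and put each $B_{ij}$ in the group of $i$ or of $j$. Two paths in a group are joined through their ball $B_{ij}$, and the large balls in a group are pairwise adjacent. Each group is therefore a $2r$-club.

Both optima equal $\mathrm{cl}_1(F)$. Since $n^{1/2-\varepsilon}=O(K^{1-2\varepsilon})$, Zuckerman's theorem completes the proof. □

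### 4.2. Drawing networks with balls

To match Theorems 2 and 3, we need many shallow trees that touch in pairs. A *$K$-network of depth $R$* is a graph that is the union of trees $T_1,\dots,T_K$ with two properties.

- Each $T_i$ consists of a rooted tree whose leaves all have depth $R$, together with a further path of length $R$ from the root, called its *tail*.
- For $i\ne j$, the trees $T_i$ and $T_j$ share exactly one vertex $c_{ij}$. It is a leaf of both, lies on neither tail, and belongs to no other tree.

Our construction is related to the wiring of networks in space (Kolmogorov and Barzdin 1967) and to large clique minors in grids (Wood 2011). We additionally need exact depths and no accidental adjacencies. The next lemma supplies both, starting from a rough layout.

**Lemma 4.** *Fix $d\ge3$. Let $\Gamma$ be a bipartite graph of maximum degree at most three. Let $h:\mathbb R^d\to(0,\infty)$ be $10^{-8}$-Lipschitz, and let $p:V(\Gamma)\to\mathbb R^d$ be a map, not necessarily injective, such that:*

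1. *$\|p(u)-p(v)\|\le h(p(u))$ whenever $u$ and $v$ are adjacent;*
2. *for every $x$, at most $c$ vertices $v$ satisfy $\|p(v)-x\|\le h(x)$.*

*Then, for some $\Lambda=O(c^9)$, replacing every edge of $\Gamma$ by a path of length $\Lambda$ gives a ball graph in $\mathbb R^d$. It is a unit ball graph if $h$ is constant.*

*Proof of Lemma 4.* By König's theorem, the edges can be properly colored with $1,2,3$. Let $e_1,e_2,e_3$ be the first three coordinate vectors, with indices read modulo 3. Consider an edge $uv$ of color $k$, with $u$ in the first class of the bipartition, and put $L=1000\,h(p(u))$. Subdivide it with three vertices placed, in order, at

$$p(u)+Le_k,\qquad p(u)+L(e_k+e_{k+1}),\qquad p(u)+Le_{k+1}.$$

Draw all edges of the subdivided graph as straight segments.

Call two of its vertices *near* if their initial positions $x,y$ satisfy $\|x-y\|\le10^4\max(h(x),h(y))$. Over such distances $h$ varies by less than $0.1\%$, so we write $h$ for its local value. Each vertex is near $O(c)$ others.

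Move the vertices one at a time, each by at most $h$. Place each at distance at least $\delta h$ from the affine hull of any three or fewer near vertices that have already moved. There are $O(c^3)$ such hulls, and each lies in a hyperplane because $d\ge3$. Each hull rules out an $O(\delta)$ fraction of a grid of candidate positions with spacing $\delta h$. So the placement is possible with $\delta=\Theta(c^{-3})$.

Any four pairwise near vertices now span a tetrahedron of volume $\Omega(\delta^3h^3)$ with edges of length $O(h)$. Its opposite edges are therefore $\Omega(\delta^3h)$ apart. If two segments come within distance $h$, their ends are pairwise near. It follows that any two segments with no common end are $\Omega(\delta^3h)$ apart. Moreover, each segment has length within $1\%$ of $1000h$, and segments with a common end meet at an angle within one degree of a right angle.

Divide every segment into $M$ equal parts, where $M=\Theta(\delta^{-3})$ is large enough. At each division point $x$, including the ends, center a ball of radius $600h(x)/M$.

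Consecutive points are at most $1020h/M$ apart, so their balls meet. Nonconsecutive points on one segment, or on two segments with a common end, are more than $1300h/M$ apart, so their balls are disjoint. Balls on segments with no common end are disjoint by the choice of $M$. Take $\Lambda=4M$. □

**Lemma 5.** *Fix $d\ge3$. In time polynomial in $K$, one can construct representations in $\mathbb R^d$ of*

*(a) a $K$-network of depth $\tilde O(K^{2/d})$ by unit balls, and*

*(b) a $K$-network of depth $\tilde O(K^{1/(d-1)})$ by balls.*

*Proof of Lemma 5.* Surplus trees can be discarded. So, increasing $K$ by at most a constant factor, we may assume that $K=m^{d-1}$ with $m=2^{dk}\ge10^8$. Index the trees by $\{0,\dots,m-1\}^{d-1}$.

For $0\le t\le k$, partition this index set into cubes of side $2^{dt}$, called *level-$t$ boxes*. Each box of positive level has $a=2^{d(d-1)}$ children. An ordered pair $(I,J)$ of such boxes has $a^2$ children $(I',J')$.

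*Centers and scales.* We assign a point $z(I,J)$ to each pair of boxes of equal level. Put $L_t=b^t$, where $b$ depends on the case.

- For (a), let $b=4^{d-1}$, so that $b^d=a^2$. Recursively divide a $d$-dimensional cube of side $L_k$, giving each level-$t$ pair a cube of side $L_t$ inside the cube of its parent. Let $z(I,J)$ be the center of that cube. Put $g_t=1$ and $h\equiv1$.
- For (b), let $b=4^d$, so that $b^{d-1}=a^2$. Divide a $(d-1)$-dimensional cube in the same way, and append the last coordinate $L_t$ to each level-$t$ center. Put $g_t=L_t/m$ and $h(x)=\max(x_d,1)/m$.

In both cases, distinct level-$t$ centers are at least $L_t$ apart. A child's center is within $O(L_t)$ of the center of its level-$t$ parent, and their last coordinates differ by at least $L_{t-1}/2$. Also, $2^{dt}g_t\le L_t$.

*The trees.* Let $\min I$ denote the lowest corner of a box $I$. For a level-$t$ pair $(I,J)$, give each $i\in I$ a *row port* at $z(I,J)+g_t(i-\min I,0)$. Give each $j\in J$ a *column port* at $z(I,J)+g_t(j-\min J,0)$.

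For each child $(I',J')$ and each $i\in I'$, join the row ports of $i$ in the parent and the child by a straight *wire*. For a fixed child, these wires form a level-$t$ *cable*. Do the same for column ports. Divide each level-$t$ wire into $N_t=C_dL_t/g_t$ equal edges, where $C_d$ is a large integer constant.

A port of positive level has $a$ wires to its children. Replace it by a complete binary tree with one leaf for each of these wires, and place all vertices of that binary tree at the port. For each $i$, add a root adjacent to its two level-$k$ ports, at their common position. All level-0 ports then have the same depth

$$\rho=1+\sum_{t=1}^k\bigl(N_t+d(d-1)\bigr).$$

This is $O(L_k)=O(K^{2/d})$ in case (a), and $O(km)=\tilde O(K^{1/(d-1)})$ in case (b).

Attach to each root a tail of $\rho$ equal edges, running for distance $L_k$ in the positive direction of the last coordinate. Finally, order the indices arbitrarily. For $i<j$, identify the row port and the column port of $(\{i\},\{j\})$, which have the same position. We obtain a $K$-network $\Gamma$ of depth $\rho$ and maximum degree three. The parity of the depth shows that it is bipartite.

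*The hypotheses of Lemma 4.* On level-$t$ wires we have $g_t/b\le h\le g_t$, and on tails we have $g_k\le h\le2g_k$. Since level-$t$ wires have length $O(L_t)$, condition 1 holds when $C_d$ is large.

Consider a ball with center $x$ and radius $h(x)$. If it meets a level-$t$ cable, its radius is $O(g_t)$. It meets only $O(1)$ cables of that level, because each stays within $O(L_t)$ of its parent's center.

The vertices of one cable lie in layers of constant last coordinate. These layers are at least $L_{t-1}/(2N_t)=\Omega(g_t)$ apart. Within a layer, the vertices form a grid whose spacing lies between $g_{t-1}$ and $g_t$. The ball thus contains $O(1)$ vertices per level, including those placed at ports.

The tails are at least $g_k$ apart, and their edges have length $L_k/\rho=\Omega(g_k/k)$. They contribute $O(k)$ more vertices. So condition 2 holds with $c=O(k)=O(\log K)$.

Lemma 4 now gives a network of depth $\Lambda\rho$ with $\Lambda=O(\log^9K)$. All positions and values of $h$ are rational, and the perturbation searches grids of polynomial size. The construction therefore takes polynomial time. □

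### 4.3. The exponents of $s$ are optimal

**Theorem 5.** *Fix $d\ge3$ and $\varepsilon>0$, and let $s$ be part of the input. It is NP-hard to approximate $\mathrm{cl}_s$ or $\overline{\mathrm{cl}}_s$ within $s^{d/2-\varepsilon}$ on unit ball graphs in $\mathbb R^d$, and within $s^{d-1-\varepsilon}$ on ball graphs in $\mathbb R^d$. This holds with the representation given, and with $s$ restricted to either parity.*

*Proof of Theorem 5.* Let $\beta=d/2$ for unit balls and $\beta=d-1$ for arbitrary balls. Given a graph $F$ on $\{1,\dots,K\}$, take the network of depth $R=\tilde O(K^{1/\beta})$ from Lemma 5. Delete $c_{ij}$ whenever $ij\notin E(F)$, and call the result $G$. Let $s$ be $4R$ or $4R+1$, according to the desired parity.

Take a clique partition of $F$ and group the trees accordingly. Assign each leaf shared by two groups to either one. Inside a group, every vertex is within $R$ hops of a root, and any two roots are within $2R$ hops. Each group is thus a $4R$-club.

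Now let $i\ne j$ with $ij\notin E(F)$. A path between the ends of their tails leaves $T_i$ at one shared leaf and enters $T_j$ at a different one. Shared leaves are not adjacent, so the path has length at least $4R+2$. The tail ends in any $s$-club therefore correspond to a clique of $F$. We conclude that

$$\mathrm{cl}_s(G)=\overline{\mathrm{cl}}_s(G)=\mathrm{cl}_1(F).$$

Since $s^{\beta-\varepsilon}=\tilde O(K^{1-\varepsilon/\beta})$, the claim follows from Zuckerman's theorem. □

**Remark 2.** The same graphs satisfy $\alpha(G^s)=\alpha(F)$. Choose $F$ with no clique or independent set larger than $2\log_2K$, as a random graph allows. Then $\overline{\mathrm{cl}}_s(G)/\alpha(G^s)\ge s^\beta/\operatorname{polylog}s$. So for $d\ge3$, Theorems 2 and 3 are tight up to polylogarithmic factors as bounds on the gap in (1), with no complexity assumption.

## 5. Conclusion and Future Work

On disk graphs, clusters grown around vertices or cliques are within a constant factor of optimal for every $s$, and $\alpha(G^s)$ certifies this. In dimension $d\ge3$, with $s$ part of the input and assuming P ≠ NP, the optimal exponent of $s$ is $d/2$ for unit balls, and $d-1$ for arbitrary balls with $s$ odd. For arbitrary balls with $s$ even, the general-graph exponent $1/2$ of $n$ persists.

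Several questions remain. We have not tried to optimize the constant in Theorem 1, and we do not know whether unit disk graphs admit an approximation scheme when $s$ is part of the input. Apart from the even case of Theorem 1, our polynomial-time algorithms use the representation, and it would be useful to dispense with it. Finally, Theorem 5 lets $s$ grow with $n$, which leaves open the best constant for each fixed odd $s$ on ball graphs.

## References

Abu-Affash AK, Carmi P, Maheshwari A, Morin P, Smid M, Smorodinsky S (2021) Approximating maximum diameter-bounded subgraph in unit disk graphs. *Discrete & Computational Geometry* 66.

Bonamy M, Csikós M, Gujgiczer A, Yuditsky Y (2025) On graph classes with constant domination-packing ratio. arXiv:2503.05562.

Bousquet N, Cames van Batenburg W, Esperet L, Joret G, Lochet W, Muller C, Pirot F (2021) Packing and covering balls in graphs excluding a minor. *Combinatorica* 41.

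Buzaglo S, Pinchasi R, Rote G (2013) Topological hypergraphs. *Thirty Essays on Geometric Graph Theory* (Springer).

Cames van Batenburg W (2026) Domination-packing ratio for planar and unit disk graphs. arXiv:2607.13424.

Chan TM, Grant E, Könemann J, Sharpe M (2012) Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. *Proceedings of SODA*.

Chan TM, Har-Peled S (2012) Approximation algorithms for maximum independent set of pseudo-disks. *Discrete & Computational Geometry* 48.

Chang HC, Gao J, Le H (2024) Computing diameter+2 in truly-subquadratic time for unit-disk graphs. *Proceedings of SoCG*.

Chepoi V, Estellon B, Vaxès Y (2007) Covering planar graphs with a fixed number of balls. *Discrete & Computational Geometry* 37.

Clarkson KL, Shor PW (1989) Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry* 4.

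Deogun JS, Kratsch D, Steiner G (1997) An approximation algorithm for clustering graphs with dominating diametral path. *Information Processing Letters* 61.

Dondi R, Mauri G, Sikora F, Zoppis I (2019) Covering a graph with clubs. *Journal of Graph Algorithms and Applications* 23.

Efrat A, Katz MJ, Nielsen F, Sharir M (2000) Dynamic data structures for fat objects and their applications. *Computational Geometry* 15.

Fernandess Y, Malkhi D (2002) k-clustering in wireless ad hoc networks. *Proceedings of the ACM Workshop on Principles of Mobile Computing*.

Keszegh B (2020) Coloring intersection hypergraphs of pseudo-disks. *Discrete & Computational Geometry* 64.

Kolmogorov AN, Barzdin YM (1967) On the realization of networks in three-dimensional space. *Problemy Kibernetiki* 19.

Lovász L (1975) On the ratio of optimal integral and fractional covers. *Discrete Mathematics* 13.

Motzkin TS, Straus EG (1965) Maxima for graphs and a new proof of a theorem of Turán. *Canadian Journal of Mathematics* 17.

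Raman R, Ray S (2020) Constructing planar support for non-piercing regions. *Discrete & Computational Geometry* 64.

Tutte WT (1970) Toward a theory of crossing numbers. *Journal of Combinatorial Theory* 8.

Varadarajan K (2010) Weighted geometric set cover via quasi-uniform sampling. *Proceedings of STOC*.

Wood DR (2011) Clique minors in Cartesian products of graphs. *New York Journal of Mathematics* 17.

Zhang J, Silveira L, Validi H, Smith L, Buchanan A, Hicks IV. Partitioning a graph into low-diameter clusters. Manuscript.

Zuckerman D (2006) Linear degree extractors and the inapproximability of max clique and chromatic number. *Proceedings of STOC*.
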